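\documentclass{llncs}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{cite}
\usepackage{url}
\usepackage[algosection,vlined,linesnumbered]{algorithm2e}

\begin{document}

\title{The Price of Bidirectionality in Pseudo-scheduling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
  A pseudo-schedule gives each node of a radio network one time slot (color)
  so that every node can reach every other along collision-free links.
  These links may work in one direction only, whereas the algorithms of
  Joseph and DiPippo, who introduced the notion, make a spanning tree work
  in both. This paper determines what the stronger requirement costs.
  A connected graph that has a pseudo-schedule with $k\ge4$ colors has one
  with a bidirectional spanning tree and at most $k(2^{k-1}-1)$ colors, and
  for every such $k$ some graph needs exactly this many. For $k\le3$ no extra
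  colors are needed. Over graphs with at most $n$ vertices, the worst ratio
  between the two optima is $\Theta(n/\log^2 n)$. On unit disk graphs,
  $O(k^3)$ colors suffice.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A node in a radio network receives a message only when it is silent and
exactly one of its neighbors transmits. Time-division protocols cope with this
by repeating a frame of slots and giving each node one slot in which to speak.
Such an assignment is a vertex coloring of the network, and fewer colors
mean a shorter frame.

If every link has to work, the coloring must separate all vertices within
distance two, which can take about $\Delta^2$ colors at maximum degree
$\Delta$. Joseph and DiPippo~\cite{jd} proposed to ask only that the working
links form a strongly connected digraph. They called the result a
\emph{pseudo-schedule} and showed that $2\Delta$ colors are enough.

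Both of their algorithms deliver more than this definition demands, namely a
spanning tree whose edges work in \emph{both} directions. Such a tree is
useful in practice, since each packet can be acknowledged over the link that
carried it. It is also an easy certificate of connectivity. But how much
longer must the frame be if we insist on one?

This paper answers the question exactly. Suppose that a network has a
pseudo-schedule with $k$ colors, and that we may choose both a new coloring
and the tree. In the worst case, the number of colors required is as follows.
\begin{displaymath}
  \begin{array}{l|cccccc}
    \textrm{any pseudo-schedule} & \;2\; & \;3\; & \;4\; & \;5\; & \;6\; & k\ge4\\
    \hline
    \textrm{with a bidirectional spanning tree}\;
      & 2 & 3 & \;28\; & \;75\; & \;186\; & \;k(2^{k-1}-1)
  \end{array}
\end{displaymath}
The price is thus bounded independently of the size and degree of the
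network, but it is exponential. In terms of the number $n$ of nodes, an
algorithm that always outputs a bidirectional spanning tree can be forced to
miss the optimum by a factor of order $n/\log^2 n$, whatever its running time.
This order is tight as well.

After fixing notation, we discuss earlier work in \S\ref{sec:related}.
The upper bound comes from a recoloring algorithm given in \S\ref{sec:sig},
and \S\ref{sec:extremal} constructs graphs that attain it.
The dependence on $n$ is determined in \S\ref{sec:code}.
In \S\ref{sec:udg} we show that the price is polynomial on unit disk graphs,
and \S\ref{sec:conc} lists what remains open.

\subsection{Definitions}
\label{sec:intro:def}

Graphs are finite, simple and connected, with at least two vertices.
We write $N[v]$ for the closed neighborhood of $v$. Logarithms are binary.

Let $c$ be a vertex coloring of $G$; as in~\cite{jd}, it need not be proper.
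We say that $v$ \emph{hears} a neighbor $u$ if $u$ is the only vertex of color
$c(u)$ in $N[v]$. (In the terms of~\cite{jd}, the pair $(u,v)$ is
\emph{nonconflicting}.) The coloring is a \emph{pseudo-schedule} if the digraph
with an arc from $u$ to $v$ whenever $v$ hears $u$ is strongly connected.
An edge is \emph{bidirectional} if its ends hear each other. For a spanning
tree $T$, a \emph{$T$-pseudo-schedule} is a coloring under which all edges of
$T$ are bidirectional.

Let $\psi(G)$ be the least number of colors in a pseudo-schedule of $G$.
Let $\tau(G)$ be the least number of colors in a $T$-pseudo-schedule,
minimized over all spanning trees $T$. Then $\psi(G)\le\tau(G)$, and the
twice-degree algorithm of~\cite{jd} gives $\tau(G)\le2\Delta$.

A coloring $s$ \emph{refines} $c$ if $s(x)=s(y)$ implies $c(x)=c(y)$.
If $v$ hears $u$ under $c$, then it does so under every refinement of $c$.

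\section{Related Work}
\label{sec:related}

Both kinds of pseudo-schedule are defined in~\cite{jd}, which bounds the
number of colors in terms of the degree and does not compare the two optima.
Pseudo-schedules are also the subject of Joseph's thesis~\cite{thesis}, which
we know only through its abstract and~\cite{jd}. We are not aware of an
earlier bound on $\tau$ in terms of $\psi$, or of an earlier separation
between them.

The closest earlier idea is the deterministic acknowledgment of Bar-Yehuda,
Israeli and Itai~\cite{bii}: if several messages reach their designated
receivers in one slot, those receivers can all reply in the next slot without
collision. Thus, if nodes may transmit many times per frame, doubling the frame
makes a spanning tree bidirectional. Lemma~\ref{lem:sig} adapts their
observation to one transmission per frame. Our lower bounds show that this
restriction turns a factor of two into an exponential one.

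Connectivity has been studied more extensively for schedules that assign slots
to links. In the physical (SINR) model, Halld\'orsson and Mitra~\cite{hm}
strongly connect any $n$ points in the plane in $O(\log n)$ slots, and show that
a symmetric bidirectional variant can require $\Omega(n)$.
Halld\'orsson, Kortsarz, Mitra and Tonoyan~\cite{hkmt} give approximation
algorithms for scheduling a spanning tree under general link conflicts.
Nguyen and He~\cite{nh} find experimentally that one-way links save slots in
decentralized learning. These models do not limit a node to a single slot.

\section{Signature Algorithm}
\label{sec:sig}

Let $c$ be a pseudo-schedule. A \emph{collection tree} is a rooted spanning
tree in which every vertex hears each of its children under $c$. By strong
connectivity, any vertex is the root of some collection tree.

Given such a tree, let $S(u)$ be the set of colors of the children of $u$.
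The \emph{signature} of $u$ is the pair $(c(u),S(u))$.
Algorithm~\ref{algo:sig} finds a collection tree and uses the signatures as
new colors. Once the tree is known, each vertex can compute its signature
after listening to its children for one frame.

\begin{algorithm}
  \DontPrintSemicolon
  \KwIn{A graph $G$, a pseudo-schedule $c$ of $G$, and a vertex $r$.}
  \KwOut{A spanning tree $T$ and a $T$-pseudo-schedule $s$.}
  $T\gets$ the tree consisting of $r$ alone\;
  \While{some vertex $u$ of $T$ has $s(u)$ undefined}{
    $C\gets$ the vertices outside $T$ that $u$ hears under $c$\;
    attach the vertices of $C$ to $T$ as children of $u$\;
    $s(u)\gets(c(u),\{c(v):v\in C\})$\;
  }
  \KwRet{$T,s$}\;
  \caption{The signature algorithm}
  \label{algo:sig}
\end{algorithm}

\subsection{Analysis}
\label{sec:sig:analysis}

\begin{lemma}
  \label{lem:sig}
  For any collection tree $T$, the signatures form a $T$-pseudo-schedule.
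\end{lemma}

\begin{proof}
  Let $v$ be a child of $u$. The signatures refine $c$, so $u$ still hears
  $v$. Suppose that $x\in N[v]$ has the same signature as $u$. Then $x$ has a
  child $v'$ with $c(v')=c(v)$. Since $x$ hears $v'$ under $c$ and
  $v\in N[x]$, we have $v'=v$ and hence $x=u$. So $v$ hears $u$. \qed
\end{proof}

There are $k2^{k-1}$ conceivable signatures. A suitable root rules out $k$ of
them, and the next section shows that no further saving is possible for $k\ge4$.

\begin{theorem}
  \label{thm:upper}
  If $\psi(G)\le k$, then $\tau(G)\le k(2^{k-1}-1)$.
  If $\psi(G)\le3$, then $\tau(G)=\psi(G)$.
\end{theorem}

\begin{proof}
  Let $c$ be a pseudo-schedule with colors in $\mathbb{Z}_k$; necessarily
  $k\ge2$. A vertex that hears $k-1$ vertices hears every neighbor whose color
  differs from its own. If all vertices are of this kind, then hearing is
  symmetric, so $\tau(G)\le k$ and we are done. Otherwise, take a collection
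  tree $T$ whose root hears at most $k-2$ vertices.

  A vertex and its neighbors in $T$ have pairwise distinct colors, because it
  hears its children and is heard by its parent. Together with the choice of
  root, this shows that every $S(u)$ is a proper subset of
  $\mathbb{Z}_k\setminus\{c(u)\}$. So at most $k(2^{k-1}-1)$ signatures occur,
  and Lemma~\ref{lem:sig} gives the first claim. It also gives the second
  when $\psi(G)=2$.

  Now let $k=3$. No vertex has two children, so $T$ is a path
  $v_0,\dots,v_m$ with root $v_0$. After renaming colors, $c(v_i)=i \bmod 3$.
  We claim that $T$ is already bidirectional under $c$. If not, some $v_{i+1}$
  has a neighbor $x\ne v_i$ of color $c(v_i)$. A child of $x$ would have the
  same color as $v_{i+1}$ and could not be heard by $x$. Hence $x=v_m$, with
  $m\equiv i \pmod 3$ and $m\ge i+3$.

  Put $B=\{v_{i+1},\dots,v_m\}$. For $i<j<m$, the vertices $v_{j-1}$ and
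  $v_{j+1}$ carry both colors other than $c(v_j)$, so $v_j$ can hear no one
  else. Likewise $v_m$ can hear only $v_{m-1}$ and $v_{i+1}$. As $v_{i+1}$
  does not hear $v_i$, no vertex of $B$ hears a vertex outside $B$. This
  contradicts strong connectivity. \qed
\end{proof}

\section{Extremal Construction}
\label{sec:extremal}

Fix $k\ge4$ and put $K=k(2^{k-1}-1)$. We construct a graph $G_k$ together with
a coloring $c$ by $\mathbb{Z}_k$. The plan is to build a small gadget for each
signature, and to add edges that force different gadgets to use different
colors in any $T$-pseudo-schedule. The added edges could themselves be used by
$T$. We prevent this by taking many copies of each gadget and joining the
copies completely.

A \emph{type} is a pair $t=(a,S)$ with $a\in\mathbb{Z}_k$,
$S\subseteq\mathbb{Z}_k\setminus\{a\}$ and $1\le|S|\le k-2$. There are $K-k$
types. The $k$ types $(a,\{a+1\})$ are \emph{special}, and the rest are
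\emph{ordinary}; each special type will account for two colors. For every type
fix a color $b\notin S\cup\{a\}$, taking $b=a+2$ if the type is special.
The data of a second type $t'$ are written $a',S',b'$.

\paragraph{Gadgets.}
A gadget of type $t$ has one \emph{source} of color $i$ for each $i\in S$.
It has one \emph{hub} if $t$ is ordinary, and $K$ hubs if $t$ is special.
Each hub has color $a$. It is adjacent to all sources of the gadget and to an
\emph{exit} of its own, which has color $b$. Take $kK$ disjoint gadgets of each
type. For each type also add one \emph{beacon}, of color $b$, adjacent to all
sources of that type.

\paragraph{Cross edges.}
For each ordered pair of distinct types $t,t'$, add the following edges.
\begin{description}
\item[(E1)] If $a'\ne a$ and $b\notin S'$, join all exits of type $t$ to all
  hubs of type $t'$.
\item[(E2)] If $a'\ne b$, join all sources of type $t$ whose color lies in
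  $S\setminus S'$ to all hubs of type $t'$.
\end{description}

\paragraph{Spine.}
Finally add a path $P$, and join each exit and each beacon to its own vertex
of $P$, called its \emph{anchor}. For type $t$, the anchor of the beacon is to
have color $a$, and the anchor of an exit some color outside $\{a,b\}$. We also
require that no color repeat in the closed neighborhood of a vertex of $P$.

To see that this can be arranged, call a sequence of colors \emph{good} if any
three consecutive terms are distinct. A good sequence ending in $p,q$ can be
extended to one ending in $p,q'$, for any $q'\ne p$: append $x,p,q'$ with
$x\notin\{p,q,q'\}$. It can therefore be extended to end in any two distinct
colors $p',q'$. Indeed, if $p'\ne p$, first reach $p,p'$, then append any
admissible color, and then apply the same step again. Since $k\ge4$, each
anchor can be placed in the middle of a triple of distinct colors avoiding the
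color $b$ of its exit or beacon. Link these triples into one good sequence and
let it color $P$.

\subsection{Analysis}
\label{sec:extremal:analysis}

\begin{theorem}
  \label{thm:exact}
  For every $k\ge4$ we have $\psi(G_k)\le k$ and $\tau(G_k)=k(2^{k-1}-1)$.
  Consequently
  \begin{equation}
    \max\{\tau(G):\psi(G)\le k\}=k(2^{k-1}-1).
  \end{equation}
\end{theorem}

\begin{proof}
  We first check that $c$ is a pseudo-schedule. Each vertex of $P$ hears all
  of its neighbors. For vertices of type $t=(a,S)$ the following hold.
  \begin{itemize}
  \item The beacon hears its anchor, since its other neighbors have colors
    in $S$.
  \item A source hears the beacon. Its other neighbors are hubs, and none of
    them has color $b$, by (E2) and because $a\ne b$.
  \item A hub hears every source of its gadget. Its exit has a color outside
    $S$, and by (E1) and (E2) so do its neighbors along cross edges.
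  \item An exit hears its hub, since neither its anchor nor any hub joined to
    it by (E1) has color $a$.
  \end{itemize}
  Messages can thus travel from $P$ through a beacon, a source, a hub and an
  exit back to $P$. Every vertex outside $P$ lies on such a route, so
  $\psi(G_k)\le k$. By Theorem~\ref{thm:upper}, $\tau(G_k)\le K$.

  Suppose now that $s$ is a $T$-pseudo-schedule with fewer than $K$ colors,
  for some spanning tree $T$. From here on, hearing refers to $s$.
  Divide the gadget vertices of each type into at most $k$ \emph{classes}
  according to their color under $c$. These are the hubs, the exits, and the
  sources of each color. Fewer than $K$ vertices of a class have an $s$-color
  that is unique within the class. As there are $kK$ gadgets of each type, we
  can select one that contains no such vertex.

  Let $y$ lie in a selected gadget. A vertex joined to $y$ by a cross edge or
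  a beacon edge is adjacent to the whole class of $y$, so it does not hear $y$.
  Hence every edge of $T$ at a source or hub of a selected gadget lies inside
  that gadget.

  We next choose \emph{representatives} among the hubs of the selected gadgets.
  In an ordinary gadget, all edges must belong to $T$, since $T$ is connected.
  We choose its hub, which is heard by its exit and by all of its sources.

  A special gadget has a single source $w$. A path in $T$ from $w$ to $P$
  begins with $w$, a hub $u$, and the exit of $u$. Also, $w$ hears fewer than
  $K$ vertices, so some hub $x$ of the gadget is not adjacent to $w$ in $T$.
  Then $x$ is adjacent in $T$ to its exit. We choose both $u$ and $x$. Each is
  heard by its exit, and $s(u)\ne s(x)$ because $w$ hears $u$.

  There are $(K-k)+k=K$ representatives. So two of them, $y$ and $y'$, satisfy
  $s(y)=s(y')$, and their types $t$ and $t'$ are distinct. We claim that,
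  after exchanging $y$ and $y'$ if necessary,
  \begin{equation}
    \label{eq:goal}
    t\textrm{ is ordinary},\qquad a'\ne b,\qquad S\setminus S'\ne\emptyset .
  \end{equation}

  Suppose first that $a=a'$. Then $S\ne S'$, the condition $a'\ne b$ holds in
  either order, and at most one of the types is special. If one is, call it
  $t'$; the nonempty set $S$ is not contained in the different singleton $S'$.
  If neither is, order them so that $S\not\subseteq S'$.

  Suppose instead that $a\ne a'$. The exit of $y$ hears $y$, so it is not
  adjacent to $y'$, and (E1) gives $b\in S'$. Symmetrically $b'\in S$. If both
  types were special, we would have $a+2=a'+1$ and $a'+2=a+1$, whence $2=0$ in
  $\mathbb{Z}_k$. So we may take $t$ to be ordinary. Now $b\in S'$ gives
  $a'\ne b$, and $b'\in S\setminus S'$. This proves~\eqref{eq:goal}.

  By~\eqref{eq:goal} and (E2), some source in the gadget of $y$ is adjacent to
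  $y'$. That source hears $y$, which contradicts $s(y)=s(y')$. \qed
\end{proof}

\section{Code Construction}
\label{sec:code}

Because of the copying, $G_k$ has more than $\tau(G_k)^2$ vertices. To find the
price in terms of the size of the network, we replace the copies by the
redundancy of an error-correcting code.

Let $\mathcal{C}\subseteq\{1,\dots,q\}^\ell$ be a nonempty set of words, any
two of which differ in at least $\ell/4$ positions. The graph $G_{\mathcal{C}}$
has a \emph{hub} for each word $u\in\mathcal{C}$, and the hubs are joined into
a path in any order. Each hub $u$ owns $\ell$ \emph{sources} $w_{u,j}$, where
$1\le j\le\ell$. The source $w_{u,j}$ has the \emph{label} $(j,u_j)$. It is
adjacent to its owner $u$ and to every hub $x$ with $x_j\ne u_j$. Finally, one
\emph{beacon} is adjacent to all sources and to the first hub.

\subsection{Analysis}
\label{sec:code:analysis}

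\begin{lemma}
  \label{lem:code}
  We have $\psi(G_{\mathcal{C}})\le q\ell+4$ and
  $\tau(G_{\mathcal{C}})\ge|\mathcal{C}|/9$.
\end{lemma}

\begin{proof}
  Color the sources by their labels, the hubs cyclically along the path with
  three further colors, and the beacon with one more. The path is
  bidirectional, the beacon hears the first hub, and all sources hear the
  beacon. A hub $x$ hears $w_{x,j}$, since no other source labeled $(j,x_j)$
  is adjacent to $x$. This proves the first bound.

  Let $s$ be a $T$-pseudo-schedule with $m$ colors. Call a source \emph{leaky}
  if, under $s$, it is heard by a vertex other than its owner. We claim that
  each color contains at most $\ell+1$ leaky sources. If one of them is heard
  by the beacon, it is the only source of that color. Otherwise each of them,
  say $w$, is heard by a hub $x$ other than its owner. The label of $w$ is then
  outside the set $\{(j,x_j):1\le j\le\ell\}$. Every other source of the same
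  color is nonadjacent to $x$, so its label is inside this set. Thus the leaky
  sources of this color have distinct labels, and all but one of these labels
  lie in a set of size $\ell$. The claim follows.

  There are therefore at most $2\ell m$ leaky sources, and at most $8m$ hubs
  own $\ell/4$ or more of them. Let $u$ and $x$ be two of the remaining hubs.
  There is a position $j$ such that $u_j\ne x_j$ and $w_{u,j}$ is not leaky.
  The only possible edge of $T$ at $w_{u,j}$ leads to $u$, so $w_{u,j}$
  hears $u$. It is also adjacent to $x$, so $s(u)\ne s(x)$. Hence at most $m$
  hubs remain, and $|\mathcal{C}|\le9m$. \qed
\end{proof}

The pseudo-schedule in this proof is a proper coloring, and the lower bound
uses only that each vertex lies on some bidirectional edge.

\begin{theorem}
  \label{thm:n}
  Let $n\ge2$ and $16\log n\le k\le n$. Among graphs $G$ with at most $n$
  vertices and $\psi(G)\le k$, the maximum of $\tau(G)$ is
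  \begin{equation}
    \Theta\left(\frac{n\,\log(k/\log n)}{\log n}\right),
  \end{equation}
  with absolute implied constants.
\end{theorem}

\begin{proof}
  Write $L=\log n$ and $\lambda=k/L\ge16$.

  For the lower bound, put $q=\lfloor\lambda/4\rfloor\ge4$ and
  $\ell=\lceil4L/\log q\rceil$. Then $\ell=O(L/\log\lambda)$ and
  $\ell+1\le2L+2\le4L$, so $q\ell+4\le q(\ell+1)\le k$. At most
  $2^\ell q^{\ell/4}\le q^{3\ell/4}$ words differ from a given word in fewer
  than $\ell/4$ positions. Greedy selection, as in the Gilbert
  bound~\cite{gilbert}, therefore finds at least $q^{\ell/4}\ge n$ words at
  pairwise distance at least $\ell/4$. Let $\mathcal{C}$ consist of
  $\lfloor(n-1)/(\ell+1)\rfloor$ of them. Then $G_{\mathcal{C}}$ has at most $n$
  vertices, and Lemma~\ref{lem:code} gives $\psi\le k$ and
  $\tau=\Omega(n\log\lambda/L)$.

  For the upper bound we may assume $k\le n^{1/4}$, since otherwise
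  $\log\lambda=\Omega(L)$ and $\tau\le n$ suffices. Run the signature
  algorithm, and then give a private color to each vertex with more than
  $\beta=L/(8\log\lambda)$ children. This refinement is still a
  $T$-pseudo-schedule, and it has at most $n/\beta$ private colors. The number
  of signatures among the other vertices is at most
  \begin{displaymath}
    k\sum_{j\le\beta}\binom kj\le k\left(\frac{ek}{\beta}\right)^{\beta}
    =k\,(8e\lambda\log\lambda)^{\beta}\le k\lambda^{4\beta}=k\sqrt n .
  \end{displaymath}
  Hence $\tau\le8n\log\lambda/L+n^{3/4}$. \qed
\end{proof}

\begin{corollary}
  \label{cor:ratio}
  The maximum of $\tau(G)/\psi(G)$ over graphs with at most $n$ vertices is
  $\Theta(n/\log^2n)$.
\end{corollary}

\begin{proof}
  Let $n$ be large and $k_0=\lceil16\log n\rceil$. Theorem~\ref{thm:n} with
  $k=k_0$ gives the lower bound. It also gives the upper bound when
  $\frac12\log n\le\psi\le k_0$. For smaller $\psi$, Theorem~\ref{thm:upper}
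  gives $\tau/\psi\le2^\psi\le\sqrt n$. For $\psi=\lambda\log n>k_0$,
  Theorem~\ref{thm:n} gives
  $\tau/\psi=O\bigl((n/\log^2n)(\log\lambda)/\lambda\bigr)$. \qed
\end{proof}

In the graphs used for Theorem~\ref{thm:n}, the beacon has degree $\Theta(n)$.
So there are graphs of arbitrarily large degree with $\psi=O(\log\Delta)$ and
$\tau=\Omega(\Delta/\log\Delta)$. For each fixed $\varepsilon>0$ there are also
graphs with $\psi\le\Delta^\varepsilon$ and $\tau=\Omega(\Delta)$. On the
latter, the twice-degree algorithm is within a constant factor of the best
$T$-pseudo-schedule, yet far from the best pseudo-schedule.

\section{Unit Disk Graphs}
\label{sec:udg}

In a \emph{unit disk graph}, the vertices are points of the plane, and two are
adjacent when their distance is at most one. Here a vertex need not record the
colors of all its children. Roughly speaking, it is enough to record the color
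of one child lying opposite its parent, after which the remaining conflicts can
be removed greedily.

We use the known fact that unit disks centered on one side of a line behave
like half-planes on the other side; see Keszegh and P\'alv\"olgyi~\cite{kp} for
the combinatorics of such families. We include a proof of the form needed here.
A \emph{unit disk} is closed and has radius one.

\begin{lemma}
  \label{lem:interval}
  Let $H$ be an open half-plane, and let $X$ be a finite set of points
  outside $H$, ordered by their projections on its boundary, with ties broken
  arbitrarily. Suppose that for every $y\in X$ some unit disk centered in $H$
  meets $X$ exactly in $y$. Then every unit disk centered in $H$ meets $X$ in
  an interval of this order.
\end{lemma}

\begin{proof}
  Take coordinates in which $H$ is the upper half-plane. Let the unit disk
  $D$ about $v\in H$ miss $y\in X$. We show that $D\cap X$ lies strictly to one
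  side of $y$. Let $g\in H$ be the center of a unit disk meeting $X$ exactly in
  $y$. By symmetry, assume $v_1\le g_1$.

  Suppose that some $x\in D\cap X$ has $x_1\ge y_1$. The numbers $x_1-g_1$ and
  $y_1-v_1$ lie in the interval $[y_1-g_1,\,x_1-v_1]\subseteq[-1,1]$ and have
  the same sum as its endpoints. Since $h(z)=\sqrt{1-z^2}$ is concave,
  \begin{align*}
    (g_2-x_2)+(v_2-y_2)&>h(x_1-g_1)+h(y_1-v_1)\\
    &\ge h(y_1-g_1)+h(x_1-v_1)\ge(g_2-y_2)+(v_2-x_2).
  \end{align*}
  The first and last expressions are equal, a contradiction. \qed
\end{proof}

\subsection{Analysis}
\label{sec:udg:analysis}

\begin{theorem}
  \label{thm:udg}
  If $G$ is a unit disk graph and $\psi(G)\le k$, then $\tau(G)=O(k^3)$.
\end{theorem}

\begin{proof}
  Fix a pseudo-schedule $c$ with at most $k$ colors and a collection tree $T$.
  Say that $x$ \emph{jams} $u$ if $x\ne u$ and $x\in N[v]$ for some child $v$
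  of $u$. A refinement of $c$ that separates all jamming pairs is a
  $T$-pseudo-schedule.

  Partition the plane into square cells of side $1/4$, and label each cell by
  its two grid coordinates modulo $10$. Distinct cells with the same label are
  more than $2$ apart, so there is no jamming between them. At the cost of a
  factor $100$, it is therefore enough to treat the set $A$ of vertices in a
  single cell. Put the origin at the center of the cell, so that all points of
  $A$ have norm less than $1/5$.

  Call a vertex $y$ \emph{near} if $|y|\le4/5$; then $A\subseteq N[y]$.
  A vertex of $A$ with a near parent is the only one of its color in $A$, so
  there are at most $k$ of these. Two vertices of $A$ cannot have near children
  of the same color, so at most $k$ have a near child. Give private colors to
  all these vertices, and to the root if it lies in $A$. This takes at most
  $2k+1$ colors.

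  For $j\in\mathbb{Z}_{12}$, let $e_j$ be the unit vector at angle
  $j\cdot30^\circ$, and let $H_j=\{y:\langle y,e_j\rangle>1/5\}$. These
  half-planes avoid $A$. Since $\cos75^\circ>1/4$, a vertex that is not near
  lies in $H_j$ whenever its direction is within $75^\circ$ of $e_j$.

  For each remaining $u\in A$, choose $j=j(u)$ so that the direction of its
  parent is within $15^\circ$ of $e_j$. The parent then lies in
  $H_{j-2}\cap H_{j+2}$, and every child of $u$ lies in
  $H_{j-2}\cup H_{j+2}\cup H_{j+6}$. Let $\alpha(u)$ be the color of some child
  in $H_{j+6}$, or $\bot$ if there is none. The triples
  $(c(u),j(u),\alpha(u))$ divide these vertices into at most $12k(k+1)$ groups,
  which will receive disjoint palettes.

  Fix a group $X$, with values $j$ and $\alpha$. Let $H$ be $H_{j-2}$ or
  $H_{j+2}$, or $H_{j+6}$ provided that $\alpha\ne\bot$. Each $u\in X$ has a
  neighbor $g\in H$ with $N[g]\cap X=\{u\}$. In the first two cases take the
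  parent of $u$, which hears $u$ although $X$ is monochromatic. In the third
  take the child of color $\alpha$; every other member of $X$ hears its own
  child of that color, and so lies outside $N[g]$. Thus
  Lemma~\ref{lem:interval} applies to $X$ and $H$.

  Fix such an $H$, a vertex $x\in X$ and a color $i$. We claim that $x$ jams at
  most two members of $X$ through children of color $i$ lying in $H$. Otherwise
  two of them, $u$ and $u'$, lie on the same side of $x$, say with $u'$ between
  $x$ and $u$. Let $v$ be the relevant child of $u$. The interval $N[v]\cap X$
  contains $x$ and $u$, and hence $u'$. But then $u'$ does not hear its own
  child of color $i$, which proves the claim.

  Summing over $H$ and $i$, each vertex jams at most $6k$ members of its group.
  The graph of jamming pairs within a group is therefore $12k$-degenerate, and
  can be colored greedily with $12k+1$ colors. The resulting coloring refines
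  $c$ within the cell. Using the same palette for the same triple in all cells
  with the same label, and pairing each private color with the value of $c$,
  we obtain a refinement of $c$ on the whole graph. It separates all jamming
  pairs and has at most
  \begin{displaymath}
    100\bigl(k(2k+1)+12k(k+1)(12k+1)\bigr)=O(k^3)
  \end{displaymath}
  colors. \qed
\end{proof}

\section{Conclusion}
\label{sec:conc}

Requiring a bidirectional spanning tree can lengthen a frame of $k\ge4$ slots
to exactly $k(2^{k-1}-1)$. In the worst case, then, no global choice of tree and
coloring improves on letting each node append the colors of its children to
its own. One-way links can save exponentially many slots on general graphs,
but only polynomially many on unit disk graphs.

Two questions remain. We have not shown that the exponent in
Theorem~\ref{thm:udg} is best possible, or even that it must exceed one.
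Also, the worst ratio $\tau/\psi$ at maximum degree $\Delta$ is
$\Omega(\Delta/\log^2\Delta)$ by \S\ref{sec:code}, and $O(\Delta/\log\Delta)$
because $\tau\le\min(2\Delta,\psi2^\psi)$. We do not know its exact order.

\end{document}
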